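# Minimax Exponents and Thresholded Spectral Algorithms for Arbitrary Mercer Kernels under $L^p$ Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study kernel regression with sub-Gaussian noise when the regression function is $L_K^{r+1}g$, where $L_K$ is the kernel integral operator, $r\ge0$, and $g$ lies in a ball of $L^p$, $1<p\le2$. For $p<2$ the eigenvalues of $L_K$ do not determine the learning rate. We identify a sequence that does, for every Mercer kernel and every marginal distribution: the largest $k$-th eigenvalue $\omega_k$ obtainable by reweighting the marginal. With $m$ observations and a known marginal, the minimax squared error is $O(m^{-b/(b+1)})$ if and only if $\omega_k=O(k^{-b})$. We then construct a thresholded spectral algorithm with a sparse output that attains this rate up to logarithms. It uses the noise level, but not the marginal, $r$, $p$ or $b$. It needs no unlabeled data when $p\ge(4r+4)/(4r+3)$, and polynomially many unlabeled inputs otherwise. For $p<2$ and $b\ge\max\{3,2r+2\}$, all linear algorithms and all sign-preserving shrinkage rules for empirical features are slower by a power of $m$ in the worst case over kernels.

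**Key words and phrases.** Learning theory; thresholded spectral algorithm; empirical features; sparsity; minimax rate.

**AMS Subject Classification Numbers.** 68T05, 62G08, 41A46.

## 1 Introduction and Main Results

Let $X$ be a compact metric space and $\rho$ an unknown probability measure on $X\times\mathbb R$ with marginal $\rho_X$. From independent observations $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$, $m\ge2$, we wish to learn $f_\rho(x)=\mathbb E[y|x]$ in the norm $\|\cdot\|_\rho$ of $L^2_{\rho_X}$. We assume that
$$\mathbb E\big[e^{\eta(y-f_\rho(x))}\,\big|\,x\big]\le e^{\sigma^2\eta^2/2},\qquad\forall\eta\in\mathbb R,\tag{1}$$
which holds with $\sigma=M$ if $|y|\le M$. Let $K$ be a Mercer kernel, scaled so that $K(x,x)\le1$, with reproducing kernel Hilbert space $(\mathcal H_K,\langle\cdot,\cdot\rangle,\|\cdot\|_K)$. Write $K_x=K(x,\cdot)$ and
$$L_K=\int_XK_x\otimes K_x\,d\rho_X,\qquad L_K^{\mathbf x}=\frac1m\sum_{i=1}^mK_{x_i}\otimes K_{x_i},\qquad f_\rho^{\mathbf z}=\frac1m\sum_{i=1}^my_iK_{x_i}.$$
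The normalized eigenpairs of these two operators on $\mathcal H_K$, in nonincreasing order, are $(\lambda_i,\phi_i)$ and $(\lambda_i^{\mathbf x},\phi_i^{\mathbf x})$. The functions $\phi_i^{\mathbf x}$ are the empirical features.

A spectral algorithm [3] multiplies each coefficient $\langle f_\rho^{\mathbf z},\phi_i^{\mathbf x}\rangle$ by a function of $\lambda_i^{\mathbf x}$. If $f_\rho=L_K^r(u_\rho)$ with $u_\rho$ in a ball of $\mathcal H_K$ and the eigenvalues decay polynomially, such algorithms attain the minimax rate, which is determined by $r$ and that decay [4, 5]. Guo, Xiang, Guo and Zhou [16], building on [14, 15], passed the coefficients through the soft thresholding function $G_\gamma(c)=\operatorname{sgn}(c)(|c|-\gamma/2)_+$. They obtained sparse outputs with rates close to the classical ones. A related method for linear regression is studied in [20]. On these Hilbert balls, thresholding can save coefficients but cannot improve the rate.

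Wavelet thresholding does improve on all linear methods, when regularity is measured in $L^p$ with $p<2$ [10]. Extensions of this theory rely on additional structure, such as heat kernel bounds [7], a fixed graph [22], or a given sparsifying system [1]. Frames can be built from any kernel [9], but the regularity considered there is based on $L^2$. This leaves two questions for a general kernel. What is the best learning rate under $L^p$ regularity? Can a thresholded spectral algorithm reach it?

We address both under the regularity condition
$$f_\rho=L_K^r(u_\rho),\qquad u_\rho=\int_Xg(x)K_x\,d\rho_X,\qquad\|g\|_{L^p_{\rho_X}}\le R,\tag{2}$$
where $r\ge0$ and $1<p\le2$. We write $p'=p/(p-1)$. For $p=2$, this is the classical condition with exponent $r+\frac12$. For $r=0$, it is a class of the type studied for random features in [6]. We assume nothing about eigenfunctions, spectral gaps or the geometry of $X$.

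We first define the algorithm. It may use further independent unlabeled inputs $x_{m+1},\dots,x_N$ from $\rho_X$, and the supervised case is $N=m$. Set
$$t=\frac{108\log m}{m},\qquad\gamma=16\sigma\sqrt{\frac{\log N}{m}},\qquad J=\lfloor\log_2N\rfloor+1.\tag{3}$$
Let $\Pi$ be the orthogonal projection of $\mathcal H_K$ onto $\mathcal H_{\mathbf x}=\operatorname{span}\{\phi_i^{\mathbf x}:\lambda_i^{\mathbf x}>t\}$, and let $T_s=\Pi(L_K^{\mathbf x})^s$. Distances and projections within $\mathcal H_{\mathbf x}$ always refer to the inner product $\langle f,h\rangle_{\mathbf x}=\frac1m\sum_{i=1}^mf(x_i)h(x_i)$.

**Definition 1.1 (Localized empirical features).** *Given $s\ge0$ and $k\in\mathbb N$, put $a_i=T_sK_{x_i}$ for $1\le i\le N$ and $S_1=\{1,\dots,N\}$. For $j=1,\dots,J$, let $W_j\subset\mathcal H_{\mathbf x}$ be a subspace of dimension at most $k$ that minimizes $\sum_{i\in S_j}\operatorname{dist}(a_i,W_j)^2$. Let $S_{j+1}$ consist of the $\lfloor|S_j|/2\rfloor$ indices in $S_j$ for which this distance is largest. Define*
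$$V_{s,k}=\operatorname{span}\{\Pi\phi_i^{\mathbf x}:i\le k\}+W_1+\dots+W_J.$$
*Let $\psi_i^{s,k}$ be the component of $a_i$ orthogonal to $V_{s,k}$, normalized to unit length if it is nonzero.*

Thus principal components are recomputed repeatedly on the half of the inputs that they represent worst. Ties are broken without using the labels.

**Definition 1.2 (Localized thresholded spectral algorithm).** *Over $s\in\{0,\frac1m,\frac2m,\dots,m\}$, $1\le k\le m$, and $f=v+\sum_{i=1}^Nc_i\psi_i^{s,k}$ with $v\in V_{s,k}$, minimize*
$$\frac1m\sum_{i=1}^m(y_i-f(x_i))^2+\operatorname{pen}(f),\qquad\operatorname{pen}(f)=\gamma\|c\|_1+\gamma^2\dim V_{s,k}.\tag{4}$$
*Let $\hat f$ be a minimizer. Independently replace each of its coefficients with $|c_i|<\gamma$ by $\gamma\operatorname{sgn}(c_i)$ with probability $|c_i|/\gamma$, and by $0$ otherwise. The resulting function is the output $f_{\mathbf z}$. Its number of terms $n_{\mathbf z}$ is $\dim V_{s,k}$ plus the number of nonzero coefficients.*

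**Remark 1.3.** For fixed $(s,k)$, the function $v$ is a least squares fit, and $c$ solves the soft thresholding equations $c_i=G_\gamma(c_i+\langle y-f,\psi_i^{s,k}\rangle_{\mathbf x})$. The algorithm consists of $O(m^3\log N)$ eigendecompositions and $O(m^3)$ convex quadratic programs, all of size $O(N)$. It uses only kernel values, labels and $\sigma$.

Our rates are expressed through the following sequence.

**Definition 1.4 (Reweighted eigenvalues).** *Let $\Psi_x=L_K^{r+1/2}K_x$, and let $\mathcal W$ be the set of nonnegative functions in the unit ball of $L^{p/(2-p)}_{\rho_X}$, read as $L^\infty_{\rho_X}$ when $p=2$. Define*
$$A_w=\int_Xw(x)\,\Psi_x\otimes\Psi_x\,d\rho_X,\qquad\omega_k=\sup_{w\in\mathcal W}\lambda_k(A_w),\tag{5}$$
*where $\lambda_k(A)$ is the $k$-th largest eigenvalue of $A$, taken to be zero beyond its rank.*

For $p=2$ we have $\omega_k=\lambda_k^{2r+2}$. In general, as shown in Section 3,
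$$\lambda_k^{2r+2}\le\omega_k\le1,\qquad\omega_{2k}\le k^{-2r-2}.\tag{6}$$

For a fixed kernel and marginal, let $\mathcal M_m=\inf_{\tilde f}\sup_\rho\mathbb E\|\tilde f-f_\rho\|_\rho^2$. The supremum is over all $\rho$ with this marginal that satisfy (1) and (2). The infimum is over all estimators, including those that know $\rho_X$, $r$, $p$ and $R$.

**Theorem 1.5.** *Let $r\ge0$ and $1<p\le2$. For every Mercer kernel, every marginal and every $b>0$,*
$$\mathcal M_m=O\big(m^{-b/(b+1)}\big)\quad\Longleftrightarrow\quad\omega_k=O(k^{-b}).$$
*If $\omega_k\asymp k^{-b}$, then $\mathcal M_m\asymp m^{-b/(b+1)}$.*

The algorithm attains this rate up to logarithms without that knowledge.

**Theorem 1.6.** *Assume (1), (2), and $\omega_k\le Dk^{-b}$ for all $k$, with $b>1$. If $N\ge\max\{m,m^{p'/(4r+4)}\}$ and $\log^2N\le m$, then*
$$\mathbb E\|f_{\mathbf z}-f_\rho\|_\rho^2\le C\Big(\frac{\log^2N}{m}\Big)^{b/(b+1)},\qquad\mathbb E\,n_{\mathbf z}\le Cm^{1/(b+1)}\log N,\tag{7}$$
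*where $C$ depends only on $r,p,R,\sigma,b,D$. In particular, $N=m$ suffices if $p\ge\frac{4r+4}{4r+3}$, and hence whenever $p\ge\frac43$.*

By (6), the requirement $b>1$ loses nothing. Bounds for arbitrary sequences $\omega_k$ are given in Theorems 4.1 and 4.3.

**Example 1.7.** Let $1<a<\alpha$ and $b^*=\alpha(2r+2)$. Each of the following has $\lambda_i\asymp i^{-\alpha}$.

(a) Take any kernel and marginal with this decay and with $\sup_x\sum_{i\le k}\phi_i(x)^2/\lambda_i=O(k)$. Then $\omega_k\asymp k^{-b^*}$ for every $p$, so the classical $L^2$ rate persists on all the larger $L^p$ classes. For periodic Sobolev kernels and uniform inputs, this is the rate known from wavelet shrinkage.

(b) Take $X=\mathbb N\cup\{\infty\}$, $\rho_X(\{i\})\propto i^{-a}$, and $K(i,j)=\delta_{ij}i^{a-\alpha}$ with $K_\infty=0$. Then $\omega_k\asymp k^{-b^*+(a-1)(2/p-1)}$.

(c) Take the disjoint union, with orthogonal kernels and equal total masses, of (a) and the restriction of (b) to $\{2^j\}_{j\ge0}\cup\{\infty\}$. Then $\omega_k\asymp k^{-b^*}$.

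In both (b) and (c), $\sup_x\|(L_K+\lambda I)^{-1/2}K_x\|_K^2\asymp\lambda^{-a/\alpha}$ as $\lambda\to0$. So for $p<2$, even the eigenvalue decay and the embedding index of [13] together do not determine the rate.

The next result shows that the classical algorithms cannot satisfy Theorem 1.6. It also shows that the exponent $p'/(4r+4)$ cannot be lowered uniformly in $b$. Its kernels depend on $m$, which suffices because the constant in (7) does not depend on the kernel.

**Theorem 1.8.** *Let $r\ge0$ and $1<p<2$.*

*(a) Let $b\ge\max\{3,2r+2\}$ and $b_0=b-(2/p-1)$. For every large $m$ there are a kernel and a marginal on a finite set, with $\omega_k\le k^{-b}$ for all $k$, for which each of the following has worst-case expected squared error at least $cm^{-b_0/(b_0+1)}$ under (1) and (2):*

*(i) any estimator that is linear in the labels;*

*(ii) any estimator $\sum_ic_i\phi_i^{\mathbf x}$ with $c_i\langle f_\rho^{\mathbf z},\phi_i^{\mathbf x}\rangle\ge0$ for all $i$.*

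*(b) Let $1\le\nu<p'/(4r+4)$ and $N=\lceil m^\nu\rceil$. There are $b>1$ and $D$ with the following property. For every large $m$ there are a kernel on a finite set and finitely many distributions satisfying (1), (2) and $\omega_k\le Dk^{-b}$, such that every estimator using $m$ labeled and $N-m$ unlabeled inputs has expected squared error at least $cm^{-1+1/b}$ for one of them.*

*In both parts $c>0$ is independent of $m$.*

Class (ii) contains the algorithm of [16] with any nonnegative filter and any data-dependent choice of its parameters.

**Remark 1.9.** The closest earlier result we know is due to Zhang [24]. For every fixed and known design matrix, he obtained nearly minimax prediction over $\ell^q$ balls with $q\le1$. The idea of fitting a well chosen subspace freely and using an $\ell^1$ method on its complement comes from that work. Here $1<p\le2$, the error is out of sample, and the function class itself depends on the unknown marginal.

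Other ingredients also have precedents. Lemma 3.1 uses the convex relaxation of subspace approximation in [8], and repeated halving is a device from computational geometry [12]. The rounding is Maurey's empirical method [18], and the penalized selection follows [2]. By Maurey's factorization theorem [17], the numbers $\sqrt{\omega_k}$ are comparable to the Weyl numbers of $g\mapsto f_\rho$. Theorem 1.5 is therefore related to classical comparisons of widths and entropy [19] and to the entropy description of minimax rates [23], although its proof uses neither.

Section 2 decomposes the error of the algorithm. Section 3 bounds the resulting terms through the reweighted eigenvalues. Section 4 proves the general bounds and deduces the statements above.

## 2 Error Decomposition

Write $L=L_K$, $\hat L=L_K^{\mathbf x}$, $L_\tau=L+\tau I$ and $\hat L_\tau=\hat L+\tau I$. For $f\in\mathcal H_K$ we have $\|f\|_\rho=\|L^{1/2}f\|_K$ and $\|f\|_{\mathbf x}=\|\hat L^{1/2}f\|_K$. Both $L$ and $\hat L$ have trace at most one, and (2) gives $\|f_\rho\|_K\le\|u_\rho\|_K\le R$.

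Unless stated otherwise, $C$ and $c$ denote positive constants depending only on $r,p,R,\sigma$. In Sections 2 and 3 we assume $t<1$ and $m\ge r$.

### 2.1 Comparison of the integral operators

**Lemma 2.1.** *There is an event $U$, determined by $x_1,\dots,x_m$ and of probability at least $1-8m^{-4}$, on which*
$$\big\|L_\tau^{-1/2}(\hat L-L)L_\tau^{-1/2}\big\|\le\tfrac12\sqrt{t/\tau},\qquad\forall\,t\le\tau\le4.\tag{8}$$

*Proof.* We use [21, Theorem 7.7.1]. Let $Y$ be a sum of independent centered symmetric matrices with largest eigenvalues at most $\ell$, and let $\mathbb EY^2\preceq\Sigma$. Then, for $\delta\ge\|\Sigma\|^{1/2}+\ell/3$,
$$\mathbb P\{\lambda_{\max}(Y)\ge\delta\}\le\frac{4\operatorname{tr}\Sigma}{\|\Sigma\|}\exp\Big(-\frac{\delta^2/2}{\|\Sigma\|+\ell\delta/3}\Big).$$
This applies below by compressing to the span of $\phi_1,\dots,\phi_n$ and letting $n\to\infty$, since $K_x$ lies almost surely in the closure of the range of $L$.

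Put $v_i=L_\tau^{-1/2}K_{x_i}$, $B=LL_\tau^{-1}$ and $Y=\pm\frac1m\sum_{i\le m}(v_i\otimes v_i-B)$. Since $\|v_i\|_K^2\le1/\tau$, we can take
$$\ell=\frac1{m\tau},\qquad\Sigma=\ell\big(B+(1-\|B\|)\phi_1\otimes\phi_1\big).$$
Then $\|\Sigma\|=\ell$ and $\operatorname{tr}\Sigma/\|\Sigma\|\le1+1/\tau\le m$. The value $\delta=\sqrt{t/(8\tau)}$ is admissible and gives probability at most $4me^{-mt/18}=4m^{-5}$.

Take a union bound over both signs and the at most $m$ values $\tau=2^jt\le4$, $j\ge0$. The left side of (8) is nonincreasing in $\tau$, so (8) follows for the intermediate values too. □

On $U$ we have $\frac12L_\tau\preceq\hat L_\tau\preceq\frac32L_\tau$ for $t\le\tau\le4$. Together with $\hat L_t\preceq2\hat L+t(I-\Pi)$, this gives, for all $f\in\mathcal H_K$ and all $i$,
$$\|f\|_{\mathbf x}\le2\|L_t^{1/2}f\|_K,\qquad\|f\|_\rho^2\le4\|f\|_{\mathbf x}^2+2t\|(I-\Pi)f\|_K^2,\qquad\lambda_i^{\mathbf x}\le2\lambda_i+t.\tag{9}$$

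The next estimate shows that replacing the unknown operator in (2) by its empirical version costs only $O(t)$ in squared error, however large $r$ is.

**Proposition 2.2.** *On $U$, for $r\le s\le r+1/m$, we have $\|L_t^{1/2}(T_s-L^r)\|\le C\sqrt t$.*

*Proof.* Write
$$T_s-L^r=(T_s-\hat L^r)+(\hat L^r-\hat L_t^r)+(L_t^r-L^r)+(\hat L_t^r-L_t^r).$$
For $0\le\lambda\le1$ we have the scalar bounds
$$\sqrt{\lambda+t}\,\big|\lambda^s\mathbf 1_{\lambda>t}-\lambda^r\big|\le\sqrt{2t},\qquad\sqrt{\lambda+t}\,\big((\lambda+t)^r-\lambda^r\big)\le2^r\max\{1,r\}\sqrt t.$$
The first uses $\sqrt\lambda\log(1/\lambda)\le1$ and $1/m\le\sqrt t$. The second uses $1-u^r\le\max\{1,r\}(1-u)$ on $[0,1]$. Since $\|L_t^{1/2}\hat L_t^{-1/2}\|\le\sqrt2$, these bounds handle the first three terms.

The last term vanishes if $r=0$. For $r>0$, let $\Gamma$ be the boundary of $\{\zeta\in\mathbb C:t/2\le|\zeta|\le4,\ |\arg\zeta|\le\pi/4\}$. It encloses the spectra of $L_t$ and $\hat L_t$, so
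$$\hat L_t^r-L_t^r=\frac1{2\pi\mathrm i}\oint_\Gamma\zeta^r(\zeta-\hat L_t)^{-1}(\hat L-L)(\zeta-L_t)^{-1}\,d\zeta.$$
For $\zeta\in\Gamma$ put $\tau=\max\{|\zeta|,t\}$. Checking the two arcs and the two segments gives $|\zeta-\lambda-t|\ge(\lambda+\tau)/3$ for $0\le\lambda\le1$. Hence
$$\|L_t^{1/2}(\zeta-\hat L_t)^{-1}L_\tau^{1/2}\|\le6,\qquad\|L_\tau^{1/2}(\zeta-L_t)^{-1}\|\le3\tau^{-1/2}.$$
With (8) we obtain
$$\|L_t^{1/2}(\hat L_t^r-L_t^r)\|\le\frac{9\sqrt t}{2\pi}\oint_\Gamma|\zeta|^{r-1}|d\zeta|\le C\sqrt t.\qquad\square$$

### 2.2 An oracle inequality

Let $\xi_i=y_i-f_\rho(x_i)$. If $h$ depends only on the inputs, then (1) shows that, conditionally on them, $\langle\xi,h\rangle_{\mathbf x}=\frac1m\sum_i\xi_ih(x_i)$ is sub-Gaussian with variance proxy $\sigma^2\|h\|_{\mathbf x}^2/m$.

**Lemma 2.3.** *Fix a nonrandom pair $(s,k)$ allowed in Definition 1.2. There is an event $U'$ of probability at least $1-12m^{-4}$ on which, for every $f=v+\sum_ic_i\psi_i^{s,k}$ with $v\in V_{s,k}$,*
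$$\|\hat f-f_\rho\|_{\mathbf x}^2+\operatorname{pen}(\hat f)\le3\big(\|f-f_\rho\|_{\mathbf x}^2+\operatorname{pen}(f)\big).$$

*Proof.* For each allowed pair $(s',k')$, let $Q$ be the projection onto $V_{s,k}+V_{s',k'}$. List an orthonormal basis of this sum and the $2N$ functions $(I-Q)\psi_i^{s,k}$, $(I-Q)\psi_i^{s',k'}$. The full list depends only on the inputs and has at most $6N^4$ members.

Let $U'$ be the event that $|\langle\xi,h\rangle_{\mathbf x}|\le\gamma/4$ for every listed $h$. Each $h$ has length at most one, so it violates this with probability at most $2e^{-m\gamma^2/(32\sigma^2)}=2N^{-8}$.

Let $(s',k')$ and $\hat c$ be the parameters of $\hat f$. Split $\hat f-f$ using $Q$ and $I-Q$. On $U'$,
$$\begin{aligned}2\langle\xi,\hat f-f\rangle_{\mathbf x}&\le\frac\gamma2\sqrt{\operatorname{rank}Q}\,\|\hat f-f\|_{\mathbf x}+\frac\gamma2(\|\hat c\|_1+\|c\|_1)\\&\le\tfrac18\|\hat f-f\|_{\mathbf x}^2+\tfrac12\operatorname{pen}(\hat f)+\tfrac12\operatorname{pen}(f).\end{aligned}$$
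Minimality in (4) gives
$$\|\hat f-f_\rho\|_{\mathbf x}^2+\operatorname{pen}(\hat f)\le\|f-f_\rho\|_{\mathbf x}^2+\operatorname{pen}(f)+2\langle\xi,\hat f-f\rangle_{\mathbf x}.$$
Combine these with $\|\hat f-f\|_{\mathbf x}^2\le2\|\hat f-f_\rho\|_{\mathbf x}^2+2\|f-f_\rho\|_{\mathbf x}^2$. □

### 2.3 Decomposition for error and sparsity

Fix $k\in\mathbb N$ and a grid value $s\in[r,r+1/m]$. Put $V=V_{s,2k}$ and let $P$ be the projection onto $V$. This space is available in (4) even if $2k>m$, since then $V=V_{s,m}=\mathcal H_{\mathbf x}$. For the analysis only, define
$$\tilde g=g\,\mathbf 1_{\{|g|\le RN^{1/p}\}},\qquad\tilde u=\frac1N\sum_{i=1}^N\tilde g(x_i)K_{x_i}.$$
Let $\mathbb E_\circ$ denote expectation over the rounding, and set
$$\mathcal E_{\mathbf z}=\mathbb E_\circ\big[\|f_{\mathbf z}-f_\rho\|_\rho^2+\gamma^2n_{\mathbf z}\big].$$

**Proposition 2.4.** *Let $U'$ be the event of Lemma 2.3 for the pair $(s,\min\{2k,m\})$. On $U\cap U'$,*
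$$\mathcal E_{\mathbf z}\le C\big(t+kJ\gamma^2+I_1+I_2\big),$$
*where*
$$I_1=\|(I-P)T_s(u_\rho-\tilde u)\|_{\mathbf x}^2,\qquad I_2=\frac\gamma N\sum_{i=1}^N|g(x_i)|\operatorname{dist}(a_i,V).$$

*Proof.* The rounding is unbiased and independent across coefficients. A rounded coefficient has variance at most $\gamma|\hat c_i|$ and is nonzero with probability at most $|\hat c_i|/\gamma$. Therefore
$$\mathbb E_\circ\|f_{\mathbf z}-f_\rho\|_{\mathbf x}^2\le\|\hat f-f_\rho\|_{\mathbf x}^2+\operatorname{pen}(\hat f),\qquad\gamma^2\mathbb E_\circ n_{\mathbf z}\le\operatorname{pen}(\hat f).\tag{10}$$
Since $f_{\mathbf z}\in\mathcal H_{\mathbf x}$, (9) gives $\|f_{\mathbf z}-f_\rho\|_\rho^2\le4\|f_{\mathbf z}-f_\rho\|_{\mathbf x}^2+2tR^2$.

Now apply Lemma 2.3 to $f=PT_su_\rho+(I-P)T_s\tilde u$. Its coefficients are $c_i=\tilde g(x_i)\operatorname{dist}(a_i,V)/N$, so $\operatorname{pen}(f)\le I_2+2k(J+1)\gamma^2$. Moreover,
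$$f-f_\rho=(T_s-L^r)u_\rho-(I-P)T_s(u_\rho-\tilde u).$$
By (9) and Proposition 2.2, $\|f-f_\rho\|_{\mathbf x}^2\le Ct+2I_1$. □

## 3 Analysis of the Thresholding Error

The main term is $I_2$. We show that one subspace approximates the functions $\Psi_x$ well for all weights at once, and that Definition 1.1 finds a comparable subspace without knowing $p$. Write $\Omega_k=\sum_{j>k}\omega_j$, and let $\operatorname{dist}_K$ denote distance in $\mathcal H_K$.

Every $w\in\mathcal W$ has $\int w\,d\rho_X\le1$. So for any subspace $E\subset\mathcal H_K$ of dimension at most $k$,
$$\sum_{j>k}\lambda_j(A_w)\le\int_Xw(x)\operatorname{dist}_K(\Psi_x,E)^2\,d\rho_X\le\operatorname*{ess\,sup}_x\operatorname{dist}_K(\Psi_x,E)^2.\tag{11}$$
Taking $E=\{0\}$ gives $\omega_1\le1$. Taking $E=\operatorname{span}\{\phi_1,\dots,\phi_k\}$ gives $k\omega_{2k}\le\lambda_{k+1}^{2r+1}\le k^{-2r-1}$. The weight $w=1$ has $A_w=L^{2r+2}$. This proves (6) and shows that $\Omega_k$ is finite.

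**Lemma 3.1.** *For each $k\in\mathbb N$ there is a subspace $E\subset\mathcal H_K$ of dimension at most $2k$ such that $\Delta(x)=\operatorname{dist}_K(\Psi_x,E)$ satisfies*
$$\|\Delta\|_{L^{p'}_{\rho_X}}^2\le2\Omega_k.$$

*Proof.* The set $\mathcal B=\{B:0\preceq B\preceq I,\ \operatorname{tr}B\le k\}$ is bounded, closed and convex in the Hilbert–Schmidt class, and hence weakly compact. Put $F(B,w)=\operatorname{tr}((I-B)A_w)$. This function is affine in each variable and weakly continuous in $B$. Also,
$$\min_{B\in\mathcal B}F(B,w)=\sum_{j>k}\lambda_j(A_w)\le\Omega_k.$$

Fan's minimax theorem [11] states that minimum and supremum can be exchanged for a function that is convex and lower semicontinuous on a compact convex set in the first variable and concave in the second. So some $B\in\mathcal B$ has $F(B,w)\le\Omega_k$ for all $w\in\mathcal W$. The exponents $p/(2-p)$ and $p'/2$ are conjugate, whence
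$$\big\|\langle(I-B)\Psi_x,\Psi_x\rangle\big\|_{L^{p'/2}_{\rho_X}}\le\Omega_k.$$

Let $E$ be spanned by the eigenvectors of $B$ with eigenvalue above $1/2$. Its dimension is at most $2k$, and the projection onto $E^\perp$ is dominated by $2(I-B)$. □

**Lemma 3.2.** *Let $E_{\mathbf x}=\Pi L_t^{-1/2}E$. On $U$, for $r\le s\le r+1/m$ and all $x\in X$,*
$$\operatorname{dist}(T_sK_x,E_{\mathbf x})\le C\big(\Delta(x)+\sqrt t\big).$$

*Proof.* Let $e$ be the point of $E$ nearest to $\Psi_x$. The operator $\Pi$ fixes $T_sK_x$ and does not increase $\|\cdot\|_{\mathbf x}$. By (9),
$$\begin{aligned}\|T_sK_x-\Pi L_t^{-1/2}e\|_{\mathbf x}&\le2\|L_t^{1/2}T_sK_x-e\|_K\\&\le2\|L_t^{1/2}(T_s-L^r)\|+2\|L_t^{1/2}-L^{1/2}\|+2\Delta(x).\end{aligned}$$
Use Proposition 2.2 and $\|L_t^{1/2}-L^{1/2}\|\le\sqrt t$. □

**Lemma 3.3.** *For every subspace $W\subset\mathcal H_{\mathbf x}$ of dimension at most $2k$ and every $2\le p'<\infty$, the space $V=V_{s,2k}$ satisfies*
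$$\sum_{i=1}^N\operatorname{dist}(a_i,V)^{p'}\le2^{p'/2}J\sum_{i=1}^N\operatorname{dist}(a_i,W)^{p'}.$$

*Proof.* Since $S_{J+1}=\emptyset$, each index $i$ belongs to exactly one set $S_j\setminus S_{j+1}$. The set $S_{j+1}\cup\{i\}$ has at least $|S_j|/2$ elements, and its vectors are all at least as far from $W_j$ as $a_i$ is. By the optimality of $W_j$,
$$\operatorname{dist}(a_i,V)^2\le\frac2{|S_j|}\sum_{l\in S_j}\operatorname{dist}(a_l,W_j)^2\le\frac2{|S_j|}\sum_{l\in S_j}\operatorname{dist}(a_l,W)^2.$$
Raise this to the power $p'/2$ and apply Jensen's inequality. Then sum over $i\in S_j\setminus S_{j+1}$ and over $j$. □

**Proposition 3.4.** *We have*
$$\mathbb E[\mathbf 1_U(I_1+I_2)]\le C\Big(t+kJ\gamma^2+\frac{\Omega_k}k+N^{-(4r+4)/p'}\Big).$$

*Proof.* Apply Lemma 3.3 with $W=E_{\mathbf x}$, and then Lemma 3.2. Since the function $\Delta$ is nonrandom, Lemma 3.1 gives
$$\Big(\mathbb E\Big[\frac{\mathbf 1_U}N\sum_i\operatorname{dist}(a_i,V)^{p'}\Big]\Big)^{1/p'}\le CJ^{1/p'}\big(\sqrt{\Omega_k}+\sqrt t\big).$$
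By Hölder's inequality and $p'\ge2$,
$$\mathbb E[\mathbf 1_UI_2]\le C\gamma\sqrt J\big(\sqrt{\Omega_k}+\sqrt t\big)\le C\Big(kJ\gamma^2+\frac{\Omega_k}k+t\Big).$$

For $I_1$, a bias–variance decomposition in $\mathcal H_K$ yields
$$\mathbb E\|u_\rho-\tilde u\|_K^2\le\|g-\tilde g\|_{L^1_{\rho_X}}^2+\frac1N\|\tilde g\|_\rho^2\le2R^2N^{-2/p'}.$$
Because $V$ contains $\Pi\phi_i^{\mathbf x}$ for $i\le2k$ and $s\ge r$, we have $I_1\le(\lambda_{2k+1}^{\mathbf x})^{2r+1}\|u_\rho-\tilde u\|_K^2$. By (9) and Young's inequality,
$$\mathbb E[\mathbf 1_UI_1]\le C(\lambda_{2k+1}+t)^{2r+1}N^{-2/p'}\le C\big(\lambda_{2k+1}^{2r+2}+t+N^{-(4r+4)/p'}\big).$$
Finally, $\lambda_{2k+1}^{2r+2}\le\omega_{2k+1}\le\Omega_k/k$. □

## 4 Proof of the Main Results

The general bounds are stated in terms of
$$\Phi(\epsilon)=\inf_{k\in\mathbb N}\Big\{k\epsilon+\frac1k\sum_{j>k}\omega_j\Big\}.$$

**Theorem 4.1.** *Assume (1) and (2). For every Mercer kernel, every marginal and all $N\ge m\ge2$,*
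$$\mathbb E\|f_{\mathbf z}-f_\rho\|_\rho^2+\gamma^2\,\mathbb E\,n_{\mathbf z}\le C\Big\{\Phi\Big(\frac{\log^2N}m\Big)+N^{-(4r+4)/p'}\Big\},$$
*where $C$ depends only on $r,p,R,\sigma$.*

*Proof.* We first derive a bound valid for all samples. Comparing $\hat f$ in (4) with the zero function for $k=1$ gives
$$\|y-\hat f\|_{\mathbf x}^2+\operatorname{pen}(\hat f)\le\|y\|_{\mathbf x}^2+(J+1)\gamma^2.$$
On $\mathcal H_{\mathbf x}$ we have $\|f\|_\rho^2\le\|f\|_K^2\le m\|f\|_{\mathbf x}^2$. With (10) and $|f_\rho|\le R$, this shows that
$$\mathcal E_{\mathbf z}\le Cm\big(1+\|y\|_{\mathbf x}^2+J\gamma^2\big).\tag{12}$$
Since $\Phi(\epsilon)\ge\epsilon$, this proves the theorem for the finitely many $m$ with $t\ge1$ or $m<r$.

For the other $m$, fix $k$. The complement of $U\cap U'$ has probability at most $20m^{-4}$, and $\mathbb E\|y\|_{\mathbf x}^4\le C$. By (12) and the Cauchy–Schwarz inequality, this complement contributes at most $C\log^2N/m$ to $\mathbb E\,\mathcal E_{\mathbf z}$.

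On $U\cap U'$ apply Propositions 2.4 and 3.4, noting that $t+J\gamma^2\le C\log^2N/m$. Then take the infimum over $k$. □

*Proof of Theorem 1.6.* If $\omega_k\le Dk^{-b}$ with $b>1$, then $\Omega_k/k\le Dk^{-b}/(b-1)$. Choosing $k=\lceil\epsilon^{-1/(b+1)}\rceil$ gives
$$\Phi(\epsilon)\le\Big(2+\frac D{b-1}\Big)\epsilon^{b/(b+1)},\qquad0<\epsilon\le1.\tag{13}$$
The assumption on $N$ gives $N^{-(4r+4)/p'}\le1/m$. Both bounds in (7) now follow from Theorem 4.1. □

For the lower bounds we use Assouad's argument in the following form.

**Lemma 4.2.** *Let $\varphi_1,\dots,\varphi_k$ be orthonormal in $L^2_{\rho_X}$ and $h^2\le\sigma^2/(4m)$. For $\theta\in\{\pm1\}^k$, let the regression function be $h\sum_j\theta_j\varphi_j$ and the noise be $N(0,\sigma^2)$. Every estimator, with any number of unlabeled inputs, has expected squared error at least $kh^2/4$ on average over $\theta$.*

*Proof.* If two sign vectors differ in one coordinate, the laws of the data have Kullback–Leibler divergence $2mh^2/\sigma^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. So the sign of the $j$-th coefficient of the estimator differs from $\theta_j$ with average probability at least $1/4$. Each such mistake costs at least $h^2$. □

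**Theorem 4.3.** *Let $r\ge0$ and $1<p\le2$. For every Mercer kernel, every marginal and every $m\ge2$,*
$$c\sup_{k\in\mathbb N}\min\Big\{\frac km,\omega_k\Big\}\le\mathcal M_m\le C\Big\{\Phi\Big(\frac1m\Big)+\frac{\log m}m\Big\},\tag{14}$$
*where $c$ and $C$ depend only on $r,p,R,\sigma$.*

*Proof.* For the lower bound, fix $w\in\mathcal W$ and $k$ with $\lambda_k(A_w)>0$. Define $S:L^2_{\rho_X}\to\mathcal H_K$ by
$$Se=\int_X\sqrt{w(x)}\,e(x)\Psi_x\,d\rho_X,$$
so that $SS^*=A_w$. Hölder's inequality gives $\|\sqrt w\,e\|_{L^p_{\rho_X}}\le\|e\|_\rho$. Let $f_e$ be the function obtained in (2) from $g=\sqrt w\,e$. It satisfies $L^{1/2}f_e=Se$.

Let $e_1,\dots,e_k$ be the leading right singular vectors of $S$. Then the functions $\varphi_j=\lambda_j(A_w)^{-1/2}f_{e_j}$ are orthonormal in $L^2_{\rho_X}$. All the functions $h\sum_j\theta_j\varphi_j$ satisfy (2) if $kh^2\le R^2\lambda_k(A_w)$. By Lemma 4.2,
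$$\mathcal M_m\ge\frac14\min\Big\{\frac{k\sigma^2}{4m},R^2\lambda_k(A_w)\Big\}.$$
Take the supremum over $w$ and $k$.

For the upper bound we may assume $t<1$ and $m\ge r$, since otherwise the zero estimator suffices. Fix $k$. An estimator that knows $\rho_X$, $r$ and $p$ can determine $E_{\mathbf x}$ and whether $U$ occurs. Outside $U$, let it output zero, which contributes at most $8R^2m^{-4}$. On $U$, let it output the least squares fit $\bar f$ over the closed convex set
$$E_{\mathbf x}+\Big\{\int_X\bar g(x)T_rK_x\,d\rho_X:\ \|\bar g\|_{L^p_{\rho_X}}\le R\Big\}.$$
This set contains $f=T_ru_\rho$, and $\|f-f_\rho\|_{\mathbf x}^2\le Ct$ by Proposition 2.2.

Let $Q$ be the projection onto $E_{\mathbf x}$ and $\{h_l\}$ an orthonormal basis of $E_{\mathbf x}$. Put
$$\chi^2=\sum_l\langle\xi,h_l\rangle_{\mathbf x}^2,\qquad Z(x)=\langle\xi,(I-Q)T_rK_x\rangle_{\mathbf x}.$$
Minimality and Hölder's inequality give
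$$\|\bar f-f_\rho\|_{\mathbf x}^2\le\|f-f_\rho\|_{\mathbf x}^2+2\chi\|\bar f-f\|_{\mathbf x}+4R\|Z\|_{L^{p'}_{\rho_X}},$$
and therefore $\|\bar f-f_\rho\|_{\mathbf x}^2\le Ct+8\chi^2+8R\|Z\|_{L^{p'}_{\rho_X}}$.

Condition on inputs in $U$. Then $\mathbb E\chi^2\le2k\sigma^2/m$. The sub-Gaussian moment bound for $Z(x)$, Jensen's inequality, and Lemmas 3.1 and 3.2 give
$$\mathbb E\|Z\|_{L^{p'}_{\rho_X}}\le\frac C{\sqrt m}\big(\sqrt{\Omega_k}+\sqrt t\big)\le C\Big(\frac km+\frac{\Omega_k}k+t\Big).$$
Pass to $\|\cdot\|_\rho$ by (9) and optimize over $k$. □

**Remark 4.4.** If $\Omega_k=O(k\omega_k)$, the two sides of (14) agree up to a constant factor and the term $\log m/m$. To see this, take the least $k$ with $\omega_k\le k/m$. If $\omega_k$ has long plateaus, the two sides can differ at individual sample sizes, and we do not close that gap. It does not affect Theorem 1.5.

*Proof of Theorem 1.5.* Suppose $\omega_k=O(k^{-b})$. By (6) we may increase $b$ to $2$ if it is smaller. Then (13) and (14) give the asserted upper bound.

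Conversely, suppose $\mathcal M_m\le C_1m^{-b/(b+1)}$. For large $k$, take $m=\lfloor\delta k^{b+1}\rfloor$ with a fixed $\delta>0$ so small that $ck/m>C_1m^{-b/(b+1)}$. Then (14) forces $c\,\omega_k\le C_1m^{-b/(b+1)}=O(k^{-b})$.

If $\omega_k\asymp k^{-b}$, the matching lower bound follows from (14) with $k=\lceil m^{1/(b+1)}\rceil$. □

*Verification of Example 1.7.* In (a), summation over dyadic blocks gives $\sum_{j>k}\lambda_j^{2r+1}\phi_j(x)^2=O(k^{1-b^*})$ uniformly in $x$. So (11) gives $\omega_{2k}=O(k^{-b^*})$, and (6) gives the reverse bound.

In (b), we may assume $q=2/p-1>0$, since the case $p=2$ is immediate. The operator $A_w$ is diagonal with entries $w(i)\lambda_i^{2r+2}$. Making the $i$-th entry equal to $\omega$ uses $\rho_X(\{i\})(\omega/\lambda_i^{2r+2})^{1/q}$ of the constraint $\int w^{1/q}d\rho_X\le1$. This amount increases with $i$. Hence
$$\omega_k^{-1/q}=\sum_{i\le k}\rho_X(\{i\})\lambda_i^{-(2r+2)/q}\asymp k^{1-a+b^*/q}.$$

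In (c), $A_w$ is block diagonal. The $j$-th entry of its discrete block is $O(2^{j(aq-b^*)})$ uniformly in $w$, so the block from (a) determines the order of $\omega_k$. Finally, an atom $i$ has $\|(L+\lambda I)^{-1/2}K_i\|_K^2\asymp i^{a-\alpha}/(i^{-\alpha}+\lambda)$. The supremum of this quantity has order $\lambda^{-a/\alpha}$ both over all $i$ and over the powers of two, while the block from (a) contributes $O(\lambda^{-1/\alpha})$. □

*Proof of Theorem 1.8.* We use $N(0,\sigma^2)$ noise throughout. Constants may now also depend on $b$ and $\nu$.

(a) Note that $b_0+1=b+2/p'>3$. Let $d$ be the least power of two with $d^{b_0+1}\ge m$, and put $\mu=d^{-b/(2r+2)}\le1/d$. Take the uniform marginal on $X=\{1,\dots,d\}$. Let $e_1,\dots,e_d$ be the Walsh orthonormal basis, whose values are $\pm1$, and define
$$K(x,x')=\sum_{j=1}^d\lambda_je_j(x)e_j(x'),\qquad\lambda_j=\mu\Big(1-\frac{j-1}{2d}\Big).$$
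Then $K(x,x)\le1$ and $\operatorname{tr}A_w\le d^{1-b}$. So $\omega_j\le d^{1-b}/j\le j^{-b}$ for $j\le d$, and $\omega_j=0$ for $j>d$.

For $x_0\in X$, the choice $g=\pm Rd^{1/p}\mathbf 1_{\{x_0\}}$ in (2) gives
$$f_\rho=\pm\sum_j\beta_je_j(x_0)e_j,\qquad\beta_j=Rd^{-1/p'}\lambda_j^{r+1}\asymp m^{-1/2}.\tag{15}$$
Let $H=(\langle e_i,e_j\rangle_{\mathbf x})_{i,j\le d}$. In both cases it suffices to prove a lower bound $cd/m$.

For (i), choose $x_0$ and the sign uniformly at random. The coefficients of $f_\rho$ then have mean zero and covariance $\operatorname{diag}(\beta_j^2)$. The average error of a linear estimator depends only on these moments, so it is at least the Bayes error under the Gaussian prior with this covariance. By convexity and $\mathbb EH=I$, that error satisfies
$$\mathbb E\operatorname{tr}\big(\operatorname{diag}(\beta_j^{-2})+mH/\sigma^2\big)^{-1}\ge\sum_j\big(\beta_j^{-2}+m/\sigma^2\big)^{-1}\ge cd/m.$$

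For (ii), fix one function in (15) and a small $\delta\in(0,1/4]$ depending only on $r$. The eigenvalues of $H$ are $d/m$ times the sample counts of the $d$ points. By Chernoff's bound, $\|H-I\|\le\delta/d$ outside an event of probability at most $2d\exp(-m\delta^2/(3d^3))$, which tends to zero.

When this bound holds, $\|\hat L-L\|\le\delta\mu/d$. Hence $|\lambda_i^{\mathbf x}-\lambda_j|\ge|i-j|\mu/(4d)$. From
$$(\lambda_i^{\mathbf x}-\lambda_j)\langle\phi_i^{\mathbf x},\phi_j\rangle=\langle(\hat L-L)\phi_i^{\mathbf x},\phi_j\rangle$$
and the Cauchy–Schwarz inequality, we get $\sum_{j\ne i}|\langle\phi_i^{\mathbf x},\phi_j\rangle|\le8\delta$. The numbers $|\langle f_\rho,\phi_j\rangle|$ are within a factor $2^{r+1/2}$ of each other. For small enough $\delta$, it follows that
$$\vartheta_i:=\sqrt{\lambda_i^{\mathbf x}}\,\langle f_\rho,\phi_i^{\mathbf x}\rangle\quad\text{satisfies}\quad|\vartheta_i|\asymp m^{-1/2},\qquad\forall i\le d.$$

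Given the inputs, $\langle f_\rho^{\mathbf z},\phi_i^{\mathbf x}\rangle/\sqrt{\lambda_i^{\mathbf x}}$ has law $N(\vartheta_i,\sigma^2/m)$. With probability at least $c$, its sign is opposite to that of $\vartheta_i$, and then $(\sqrt{\lambda_i^{\mathbf x}}\,c_i-\vartheta_i)^2\ge\vartheta_i^2$. The sum of these squares over $i$ is the squared empirical error. Since $\|\cdot\|_{\mathbf x}^2\le2\|\cdot\|_\rho^2$ on the event considered, the claim follows.

(b) Put
$$\kappa=\frac1{2r+2}-\frac{2\nu}{p'}>0,\qquad b=\frac3\kappa,\qquad d=\lceil m^{1/b}\rceil,\qquad\mu=(md)^{-1/(2r+2)},\qquad\epsilon=\frac1{2N}.$$
For large $m$ we have $\epsilon\le\mu\le1/d$. Let $X\subset\mathbb R^d$ consist of the points $z_l=\sqrt{d\mu}\,\mathbf e_l$, where $\mathbf e_l$ are the coordinate vectors, and the points $z_\theta=\theta/\sqrt d$ for $\theta\in\{\pm1\}^d$. Let $K$ be the Euclidean inner product.

The marginal indexed by $\theta$ puts mass $\epsilon$ on $z_\theta$ and spreads the rest uniformly over $z_1,\dots,z_d$. Then
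$$L=(1-\epsilon)\mu I+\epsilon\,z_\theta\otimes z_\theta.$$
Its spectrum lies in $[\mu/2,2\mu]$, and $z_\theta$ is an eigenvector whose eigenvalue does not depend on $\theta$. By (11) with $E=\mathbb Rz_\theta$, we have $\omega_j\le Cd\mu^{2r+2}=C/m$ for $2\le j\le d$. Since $\omega_1\le1$ and $\omega_j=0$ for $j>d$, it follows that $\omega_j\le Dj^{-b}$ for all $j$, with $D$ independent of $m$.

The choice $g=R\epsilon^{-1/p}\mathbf 1_{\{z_\theta\}}$ gives $f_\rho(z_l)=\beta\theta_l$, where
$$\beta^2\ge c\mu^{2r+1}N^{-2/p'}\ge\frac{c\,m^\kappa}{md}\ge\frac{\sigma^2d}{4m}$$
for large $m$. Scale $g$ down so that $\beta^2=\sigma^2d/(4m)$.

With probability at least $1/2$, the point $z_\theta$ is absent from all $N$ inputs. Conditionally on this event, the data follow the model of Lemma 4.2 with the uniform marginal on $\{z_l\}$, $\varphi_l=\sqrt d\,\mathbf 1_{\{z_l\}}$ and $h^2=\sigma^2/(4m)$. The average expected squared error over $\theta$ is therefore at least
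$$\frac{1-\epsilon}2\cdot\frac{d\sigma^2}{16m}\ge cm^{-1+1/b}.\qquad\square$$
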